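\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\title{The Monge problem for degenerate Finsler metrics\\
and critical Ma\~n\'e potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent Abstract:\\
Optimal transport maps from an absolutely continuous measure exist for the distance of every real-analytic Finsler metric, although the Hessian of the metric may degenerate and geodesics may branch. They also exist for critical Ma\~n\'e potentials, provided that the source measure does not charge the boundary of the set of rest points. This proviso is automatic for analytic Lagrangians and cannot be omitted for smooth ones.

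\medskip
\noindent R\'esum\'e:\\
Le probl\`eme de Monge \`a source absolument continue admet une solution pour toute m\'etrique de Finsler analytique, m\^eme d\'eg\'en\'er\'ee. Il en va de m\^eme pour les potentiels de Ma\~n\'e critiques, si la source ne charge pas le bord de l'ensemble des points de repos. Cette condition, automatique dans le cas analytique, ne peut \^etre omise dans le cas lisse.
\end{small}

\bigskip

Let $c$ be a continuous cost on a manifold $M$, and let $\mu_0$ and $\mu_1$ be probability measures on $M$. Monge's problem asks for a Borel map $F$ with $F_\sharp\mu_0=\mu_1$ for which
$$\int_M c(x,F(x))\,d\mu_0$$
is as small as possible. Such a map is called optimal. We consider costs that satisfy the triangle inequality, and absolutely continuous measures $\mu_0$.

For the Euclidean distance, optimal maps were obtained by Evans and Gangbo \cite{EG} under additional assumptions on the measures. The general case is due to Caffarelli, Feldman and McCann \cite{CFM}, Trudinger and Wang \cite{TW} and Ambrosio \cite{Am}, who completed Sudakov's reduction to one-dimensional problems. The assumptions on the norm were then removed step by step by Ambrosio, Kirchheim and Pratelli \cite{AKP}, Caravenna \cite{Ca}, and Champion and De Pascale \cite{CD}. These works use the fact that straight lines are geodesics, as does the extension by Kobayashi \cite{Ko}.

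On manifolds, Feldman and McCann \cite{FM} settled the Riemannian case. Bernard and Buffoni \cite{BB} treated strongly convex Finsler metrics and supercritical Ma\~n\'e potentials on compact manifolds, and Figalli \cite{Fi} removed the compactness. Bianchini and Cavalletti \cite{BC} gave an existence criterion in non-branching geodesic spaces, and Cavalletti \cite{Cav} handled the branching caused by a convex obstacle. Recently, Assouline and Manini \cite{AM} studied extended-real-valued Lagrangians and marginals carried by disjoint sets, with other structural assumptions in place of superlinearity and supercriticality.

Our starting point is the theorem of \cite{BB}, which rests on two non-degeneracy hypotheses. The positivity of the Hessian provides a geodesic flow, and supercriticality guarantees that mass reaches its destination in finite time. We show that both can be discarded when the Lagrangian or the Hamiltonian is real-analytic. For $C^2$ Tonelli Lagrangians, we replace supercriticality by a condition on the rest points alone, and we show by an example that this condition cannot be omitted. The existence statements all follow from one theorem, which contains that of \cite{BB}.

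There are three ingredients. First, only the initial pieces of the transport rays matter: later on, the rays may merge, branch, or never arrive. Second, for a Lagrangian defined by analytic formulas, the energy level can be stratified so that Hamilton's equations have unique local solutions from the coisotropic strata, while the differential of the Kantorovich potential avoids the other strata almost everywhere. Third, for an analytic Hamiltonian, a Noetherian argument prevents the rays from compressing volume instantly.

\section{Introduction}

We state the results for Finsler distances and for Ma\~n\'e potentials, and then deduce the former from the latter.

\subsection{Finsler distances without strong convexity}

Throughout, $M$ is a smooth connected manifold of dimension $k\geq1$, without boundary and not necessarily compact. By a \emph{Finsler metric} we mean a continuous function $(x,v)\mapsto\|v\|_x$ on $TM$ which is convex and positively $1$-homogeneous in $v$, and positive for $v\neq0$. We assume neither symmetry nor completeness, and nothing about the Hessian. The dual metric is $\|p\|_x^*=\max\{p(v):\|v\|_x\leq1\}$. The distance $c(x,y)$ is the infimum of the lengths of curves from $x$ to $y$.

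We fix an o-minimal structure on the real field that contains the restricted analytic functions, for example $\R_{\rm an,exp}$; see \cite{DM}. A function on $TM$ is called \emph{tame} near a vector if, in the coordinates induced by some chart of $M$, its restriction to a ball around this vector is definable. Real-analytic functions are tame. With the choice $\R_{\rm an,exp}$, so are the functions obtained from them by algebraic operations, absolute values, real powers and exponentials.

\begin{thm}\label{finsler}
Let $c$ be the distance of a Finsler metric that satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $M$ is real-analytic, and the metric is real-analytic off the zero section.
\item[(ii)] $M$ is real-analytic, and the dual metric is real-analytic off the zero section.
\item[(iii)] The unit balls are strictly convex, and the metric is $C^{1,1}$ and tame near each non-zero vector.
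\end{enumerate}
Then an optimal map exists for all probability measures $\mu_0$ and $\mu_1$ such that $\mu_0$ is absolutely continuous.
\end{thm}

For instance, the theorem applies to $\|v\|=(\sum_i|\theta_i(v)|^q)^{1/q}$, where $q\geq2$ is real and the $\theta_i$ are finitely many analytic one-forms that span each cotangent space.

Such metrics can have branching geodesics. On $\R^2$, put $a=1+x_2^2$, $b=(1-a^{-1/3})^{1/4}$ and
$$\|v\|_x=(a\,v_1^4+v_2^4)^{1/4}.$$
The vector field $(a^{-1/3},b)$ has norm one. The exact form $dx_1+b^3dx_2$ has dual norm one and takes the value one on this field. Hence all the integral curves of the field are minimizing. As $b$ is of order $|x_2|^{1/2}$, they reach the axis $x_2=0$ from below in finite time, and can leave it at any later moment. Thus neither the flow used in \cite{BB,Fi} nor the non-branching hypothesis of \cite{BC} is available.

We do not treat unit balls with corners or flat faces. For constant norms these are covered by \cite{CD}.

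\subsection{Ma\~n\'e potentials down to the critical level}

A \emph{weak Tonelli Lagrangian} is a $C^1$ function $L:TM\to\R$ which is strictly convex and superlinear on each fiber. By convexity, the superlinearity is uniform over compact subsets of $M$. The Hamiltonian
$$H(x,p)=\max_{v\in T_xM}\big(p(v)-L(x,v)\big)$$
is also $C^1$, strictly convex and superlinear, and the roles of $L$ and $H$ are symmetric. The Legendre map $\partial_vL:TM\to T^*M$ is a homeomorphism with inverse $\partial_pH$, and $\partial_xH=-\partial_xL$ at corresponding points; see \cite{FF}. We call $L$ a \emph{Tonelli Lagrangian} if moreover it is $C^2$ and $\partial_v^2L$ is positive definite.

Curves are always absolutely continuous. The action of $\gamma:[0,T]\to M$ is $\cA(\gamma)=\int_0^TL(\gamma,\dot\gamma)\,dt$, and the \emph{Ma\~n\'e potential} is
$$c(x,y)=\inf\{\cA(\gamma):\ T>0,\ \gamma(0)=x,\ \gamma(T)=y\}.$$
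We assume that it is finite. We call $L$ \emph{supercritical} if the potential of $L-\delta$ is still finite for some $\delta>0$, and \emph{critical} otherwise. Constant curves show that $L(x,0)\geq0$. The closed set
$$Z=\{x\in M:\ L(x,0)=0\}$$
is the set of \emph{rest points}. It is empty when $L$ is supercritical.

\begin{defn}
A covector $z=\partial_vL(x,v)$ is \emph{regular} if one of the following holds:
\begin{enumerate}
\item[(a)] $L$ is $C^{1,1}$ near $(x,v)$, and $H$ is $C^{1,1}$ near $z$;
\item[(b)] $L$ is $C^{1,1}$ and tame near $(x,v)$;
\item[(c)] $H$ is real-analytic near $z$, in the coordinates induced by some chart of $M$.
\end{enumerate}
\end{defn}

So that total costs are defined, we assume in what follows that $c(x,y)\geq f_0(x)+f_1(y)$ for some continuous functions $f_i\in L^1(\mu_i)$. This is automatic if $M$ is compact or if $c\geq0$.

\begin{thm}\label{main}
Let $L$ be a weak Tonelli Lagrangian with finite Ma\~n\'e potential $c$, such that every covector in $\Sigma=\{H=0\}$ is regular. If $\mu_0$ is absolutely continuous and $\mu_0(\partial Z)=0$, then there is an optimal map from $\mu_0$ to $\mu_1$ for the cost $c$.
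\end{thm}

\begin{cor}\label{cases}
Let $c$ be a finite Ma\~n\'e potential and let $\mu_0$ be absolutely continuous. An optimal map exists in each of the following cases.
\begin{enumerate}
\item $L$ is a Tonelli Lagrangian and $\mu_0(\partial Z)=0$.
\item $M$ is real-analytic, $L$ is convex and superlinear on the fibers, and either $L$ or $H$ is real-analytic.
\end{enumerate}
\end{cor}

The first case contains the existence theorems of \cite{BB,Fi} for supercritical Tonelli Lagrangians. It also covers the critical Lagrangians $\frac12|v-X(x)|^2$ on compact Riemannian manifolds, for every $C^2$ vector field $X$ whose zero set has negligible boundary, whatever the dynamics of $X$. The hypothesis on $\partial Z$ cannot be omitted:

\begin{thm}\label{example}
Let $M$ be compact, of dimension $k\geq2$. There are a $C^\infty$ Tonelli Lagrangian $L\geq0$ and two probability measures with bounded densities and disjoint supports for which no optimal map exists. Moreover,
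\begin{equation}\label{sep}
c(x,y)+c(y,x)>0\quad\text{for all }x\neq y.
\end{equation}
\end{thm}

In \cite{BB}, supercriticality is defined by \eqref{sep}, whereas the reduction to a Finsler metric made there requires the stronger property adopted above. Theorem \ref{example} shows that the result of \cite{BB} has to be read with the stronger definition.

\subsection{From Ma\~n\'e potentials to Finsler distances}

\begin{proof}[Proof of Theorem \ref{finsler} from Theorem \ref{main}]
Take $L=(1+\|v\|_x^2)/2$, as in \cite{BB}. We have $L\geq\|v\|_x$, with equality on unit vectors, so the Ma\~n\'e potential is the Finsler distance. The Hamiltonian is $((\|p\|^*_x)^2-1)/2$. Thus $Z$ is empty and $\Sigma$ consists of the unit covectors.

Under (iii), $L$ is strictly convex and, by homogeneity, $C^1$ across the zero section. Condition (b) holds on $\Sigma$. Next, if the unit sphere of an analytic metric contained a segment, the line through this segment would miss the origin, and by analyticity it would lie in the sphere. This is impossible, so (i) implies (iii). Under (ii), the same arguments show that $H$ is $C^1$ and strictly convex. Hence $L$ is a weak Tonelli Lagrangian, and (c) holds on $\Sigma$.
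\end{proof}

\begin{proof}[Proof of Corollary \ref{cases}]
Tonelli Lagrangians satisfy (a). A convex superlinear analytic function is strictly convex, since it cannot be affine on a line. So in the second case $L$ is a weak Tonelli Lagrangian, and (b) or (c) holds everywhere. We have $L(x,0)=-\min_pH(x,p)$, and the minimizing $p$ is locally bounded. Hence $Z$ is locally definable in analytic charts. Its boundary has dimension less than $k$ and is therefore negligible.
\end{proof}

\subsection{Conventions and plan}

Until the end of Section \ref{secmap}, the Lagrangian satisfies the hypotheses of Theorem \ref{main}. ``Negligible'' refers to the Lebesgue class, and $|A|$ is the Lebesgue measure of $A$ in the chart under consideration. We write $\pi:T^*M\to M$ for the projection and $X_H=(\partial_pH,-\partial_xH)$ for the Hamiltonian vector field. This field is in general only continuous.

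Section \ref{secplans} makes the problem local in the source. Section \ref{seccal} introduces calibrated curves, following the weak KAM approach of \cite{BB}, and disposes of the interior of $Z$. In Section \ref{secstrata} we show that, from almost every remaining point, calibrated curves follow a Lipschitz flow for a short time. These initial pieces are grouped into beams in Section \ref{secbeams}, and the map is built in Section \ref{secmap}. Section \ref{secex} proves Theorem \ref{example}.

\section{Transport plans and solvable sets}\label{secplans}

The potential $c$ satisfies the triangle inequality. As it is finite, closed curves have non-negative action, and $c(x,x)=0$. Segments traveled at unit speed give $c(x,y)\leq C|x-y|$ in each compact coordinate ball. It follows that $c$ is locally Lipschitz.

A \emph{transport plan} is a measure on $M\times M$ with marginals $\mu_0$ and $\mu_1$. Recall that a finite measure without atoms can be sent by a Borel map onto any measure of the same mass. So there is nothing to prove if all plans have infinite cost, and we exclude this case.

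We use Kantorovich duality in the following form \cite[Theorems 4.1 and 5.10(ii)]{Vi}. An optimal plan exists, and a plan is optimal if and only if, for some $c$-convex function $u$, it is concentrated on the set where $u^c(y)-u(x)=c(x,y)$. Here a $c$-convex function is a supremum, not identically $+\infty$, of functions of the form $x\mapsto\text{const}-c(x,y)$, and $u^c(y)=\inf_x(u(x)+c(x,y))$. By the triangle inequality, such a function is finite and satisfies
\begin{equation}\label{sub}
u(y)-u(x)\leq c(x,y)\quad\text{for all }x,y.
\end{equation}
Hence it is locally Lipschitz, and $u^c=u$.

We fix an optimal plan $\mu$ and a corresponding function $u$, the \emph{Kantorovich potential}. We write $x\preceq y$ when equality holds in \eqref{sub}. This relation is closed, reflexive and transitive. The plan $\mu$ is concentrated on it, and every plan concentrated on it is optimal.

\begin{defn}
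A Borel set $E\subset M$ is \emph{solvable} if the following holds. Let $\nu$ be any finite measure concentrated on $\{(x,y):x\in E,\ x\preceq y\}$, with marginals $\nu_0$ and $\nu_1$, where $\nu_0$ is absolutely continuous. Then there is a Borel map $F:E\to M$ such that $F_\sharp\nu_0=\nu_1$ and $x\preceq F(x)$ for $\nu_0$-almost every $x$.
\end{defn}

Negligible Borel sets are solvable, and so are Borel subsets of solvable sets. A countable union of solvable sets $E_i$ is solvable: make the sets disjoint, treat each restriction $\nu|_{E_i\times M}$ separately, and glue the maps. Taking $\nu=\mu$, we see that Theorem \ref{main} follows from the next statement.

\begin{prop}\label{solv}
The set $M\setminus\partial Z$ is solvable.
\end{prop}

\section{Calibrated curves and rest points}\label{seccal}

We need two classical facts, for which we refer to \cite[Chapters 15 and 16]{Cl}.

\smallskip\noindent
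\textbf{Compactness} (Tonelli). Let $B$ be a compact coordinate ball. A sequence of curves $[0,T]\to B$ with bounded action has a subsequence that converges uniformly to a curve, and the action is lower semicontinuous along it.

\smallskip\noindent
\textbf{Regularity} (Clarke and Vinter). Suppose that $\gamma$ minimizes the action among uniformly close curves with the same time interval and endpoints. Since $L$ is autonomous, convex and superlinear, $\gamma$ is Lipschitz.

\smallskip
Such a minimizer satisfies the Euler--Lagrange equation in integral form. Thus $\partial_vL(\gamma,\dot\gamma)$ agrees almost everywhere with a Lipschitz function $p$, with $\dot p=\partial_xL(\gamma,\dot\gamma)$ and $\dot\gamma=\partial_pH(\gamma,p)$. So $\gamma$ is $C^1$, and its \emph{lift} $(\gamma,p)$ is an integral curve of $X_H$. In particular, $H$ is constant along the lift.

\begin{defn}
A curve $\gamma:[0,T]\to M$, with $T>0$, is \emph{calibrated} if $\cA(\gamma)=u(\gamma(T))-u(\gamma(0))$. We denote by $\cT$ the set of initial points of calibrated curves, and by $\cD$ the set of points of $\cT\setminus Z$ at which $u$ is differentiable. For $x\in\cD$ we put $\zeta(x)=(x,du_x)$.
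\end{defn}

By \eqref{sub}, restrictions and concatenations of calibrated curves are calibrated, and $\gamma(s)\preceq\gamma(t)$ for $s\leq t$. Calibrated curves minimize the action, so they are $C^1$. For each compact coordinate ball $B$ and each $n$, the initial points of the calibrated curves $[0,1/n]\to B$ form a compact set. Hence $\cT$ and $\cD$ are Borel.

At a point of differentiability of $u$, applying \eqref{sub} along a smooth curve gives
\begin{equation}\label{hj}
du_x(v)\leq L(x,v)\quad\text{for all }v\in T_xM.
\end{equation}

\begin{lem}\label{initial}
If $\gamma$ is calibrated and $x=\gamma(0)\in\cD$, then the lift of $\gamma$ starts at $\zeta(x)$. Moreover, $\zeta(x)\in\Sigma$ and $\dot\gamma(0)\neq0$.
\end{lem}

\begin{proof}
Calibration gives equality in \eqref{hj} for $v=\dot\gamma(0)$. Hence $du_x=\partial_vL(x,\dot\gamma(0))$ and $H(x,du_x)=0$. If $\dot\gamma(0)$ were zero, the equality would say that $x\in Z$.
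\end{proof}

At the critical level, $x\preceq y$ does not imply that a calibrated curve joins $x$ to $y$. The following substitute is sufficient.

\begin{lem}\label{continue}
If $x\preceq y$ and $x\neq y$, there is a calibrated curve $\gamma$ starting at $x$ such that $\gamma(t)\preceq y$ for all $t$.
\end{lem}

\begin{proof}
Let $B$ be a compact coordinate ball of radius $r$, centered at $x$ and not containing $y$. Choose curves $\gamma_n$ from $x$ to $y$ with $\cA(\gamma_n)\leq u(y)-u(x)+1/n$. Splitting $\gamma_n$ at any time $t$ and using \eqref{sub}, we obtain
\begin{equation}\label{defect}
\cA(\gamma_n|_{[0,t]})\leq u(\gamma_n(t))-u(x)+\tfrac1n,\qquad
c(\gamma_n(t),y)\leq u(y)-u(\gamma_n(t))+\tfrac1n .
\end{equation}
Let $t_n$ be the first time at which $\gamma_n$ meets $\partial B$. For every $R>0$ there is $C_R>0$ such that $L\geq R|v|-C_R$ over $B$. Hence $Rr-C_Rt_n\leq\max_Bu-u(x)+1$. With $R$ large, this bounds $t_n$ from below by some $T>0$. A subsequence of $\gamma_n|_{[0,T]}$ converges uniformly, and by \eqref{defect} its limit has the required properties.
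\end{proof}

\begin{lem}\label{easy}
The set $M\setminus\cT$ and the interior of $Z$ are solvable.
\end{lem}

\begin{proof}
If $x\notin\cT$ and $x\preceq y$, then $y=x$ by Lemma \ref{continue}. So the identity serves on $M\setminus\cT$.

Let $O$ be one of the countably many components of the interior of $Z$. At a point of differentiability $x\in O$, equality holds in \eqref{hj} for $v=0$, so $du_x=\partial_vL(x,0)$. The right-hand side is continuous. Hence $u$ is $C^1$ on $O$ and the formula holds everywhere on $O$. Let $\gamma:[0,1]\to O$ be a smooth path from $x$ to $x'$. When it is traveled in time $T\to\infty$, its action is
$$\int_0^1T\,L(\gamma,\dot\gamma/T)\,ds\longrightarrow
\int_0^1\partial_vL(\gamma,0)(\dot\gamma)\,ds=u(x')-u(x).$$
Thus $x\preceq x'$ for all $x,x'\in O$, and the set $\{y:x\preceq y\}$ does not depend on $x\in O$. It carries $\nu_1$, so any Borel map sending $\nu_0$ to $\nu_1$ is suitable.
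\end{proof}

By Rademacher's theorem, it remains to prove that $\cD$ is solvable.

\begin{lem}\label{lusin}
Let $D\subset\cD$ be a Borel set contained in a chart. Suppose that $L$ is $C^{1,1}$ near the vector $\partial_pH(\zeta(x))$ for each $x\in D$. Then, up to a negligible set, $D$ is a countable union of compact sets on each of which $du=dw$ for some $w\in C^2(\R^k)$.
\end{lem}

\begin{proof}
Let $\gamma:[0,T]\to M$ be calibrated, with $\gamma(0)=x\in D$. Take $T$ so small that $(\gamma,\dot\gamma)$ stays in an open ball on which $L$ is $C^{1,1}$. For small $h\in\R^k$, put $\gamma_h(t)=\gamma(t)+(1-t/T)h$. Taylor's formula, the Euler--Lagrange equation and Lemma \ref{initial} give
$$u(\gamma(T))-u(x+h)\leq\cA(\gamma_h)\leq\cA(\gamma)-du_x(h)+C|h|^2.$$
So there is an integer $n$, depending on $x$, such that $|du_x|\leq n$ and
$$u(x+h)\geq u(x)+du_x(h)-n|h|^2\quad\text{for }|h|\leq1/n.$$
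Split $D$ into countably many Borel sets $D'$, each having a common $n$ and diameter at most $1/n$. The function
$$g(y)=\sup_{x\in D'}\big(u(x)+du_x(y-x)-n|y-x|^2\big)$$
equals $u$ on $D'$, and $g+n|y|^2$ is finite and convex on $\R^k$. A convex function coincides with a $C^2$ function outside a set of arbitrarily small measure \cite{Al,Im}. Hence almost all of $D'$ is covered by countably many sets $\{u=w\}$ with $w\in C^2$. On such a set $du=dw$ almost everywhere, and we conclude by inner regularity.
\end{proof}

\section{Invariant strata}\label{secstrata}

This section is devoted to the following local uniqueness statement.

\begin{prop}\label{flow}
Up to a negligible set, $\cD$ is a countable union of Borel sets $D$ with the following property. There are a chart containing $D$, a number $\epsilon>0$, and a bounded Lipschitz vector field $Y$ on $\R^{2k}$, with flow $\phi_t$, such that every calibrated curve $[0,T]\to M$ with $T\leq\epsilon$ and initial point $x\in D$ has the lift $t\mapsto\phi_t(\zeta(x))$. Moreover, one of the following holds.
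\begin{enumerate}
\item[$(\alpha)$] The map $\zeta$ is Lipschitz on $D$.
\item[$(\beta)$] There is a closed ball $K$ in the induced chart of $T^*M$ whose interior contains $\phi_t(\zeta(D))$ for $0\leq t\leq\epsilon$, such that $Y=X_H$ on $K$ and $(t,z)\mapsto\phi_t(z)$ is analytic near $[-\epsilon,\epsilon]\times K$.
\end{enumerate}
\end{prop}

The difficulty lies in case (b), where $X_H$ may have several integral curves through a point. Recall that a subspace of the symplectic space $\R^{2k}$ is \emph{coisotropic} if it contains its symplectic orthogonal. A subspace that contains a Lagrangian subspace is coisotropic.

\begin{lem}\label{strata}
Suppose that $H$ is definable on an open ball $U\subset\R^{2k}$. Then $\Sigma\cap U$ is a finite disjoint union of $C^2$ submanifolds $S$ with the following properties.
\begin{enumerate}
\item The restriction $X_H|_S:S\to\R^{2k}$ is $C^1$.
\item The space $T_zS$ is coisotropic either for all $z\in S$ or for no $z\in S$.
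\item Each point of $S$ has a neighborhood $W$ in $U$ such that, for some constant $C$,
\begin{equation}\label{verdier}
|dH_{z'}(\xi)|\leq C|z'-z|\,|\xi|\qquad(z'\in W,\ z\in S\cap W,\ \xi\in T_zS).
\end{equation}
\end{enumerate}
\end{lem}

Estimates like \eqref{verdier} are derived from Verdier's condition in nonsmooth optimization \cite{BHS,DDJ}, and we borrow this idea.

\begin{proof}
We apply Loi's theorem \cite[Theorem 1.3]{Loi} to the graph $G$ of $H|_U$. It gives a finite partition of $G$ into definable $C^2$ submanifolds, such that $(\Sigma\cap U)\times\{0\}$ is a union of strata and Verdier's condition holds. This condition says that, if $S$ and $S'$ are strata and $a_0\in S\cap\overline{S'}$, then
$$\operatorname{dist}(\xi,T_{a'}S')\leq C|a'-a|\,|\xi|$$
for all $a\in S$ and $a'\in S'$ near $a_0$, and all $\xi\in T_aS$. (For $S'=S$ this holds because $S$ is $C^2$.)

Let $S$ be a stratum in $(\Sigma\cap U)\times\{0\}$, identified with a subset of $\Sigma$. Take $a=(z,0)$ and $a'=(z',H(z'))$ near $a_0$, and let $S'$ be the stratum of $a'$. As $H$ is $C^1$, we have $|a'-a|\leq C|z'-z|$. The linear form $(\xi,s)\mapsto dH_{z'}(\xi)-s$ has locally bounded norm and vanishes on $T_{a'}S'\subset T_{a'}G$. Evaluating it at $(\xi,0)\in T_aS$ gives \eqref{verdier}.

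Property 3 passes to submanifolds of $S$, so we are free to subdivide each stratum. We use $C^2$ cell decomposition \cite{DM}. A definable set of dimension $d$ is, apart from a definable set of smaller dimension, a finite disjoint union of definable $d$-dimensional $C^2$ manifolds on which $X_H$ is $C^1$. In each of these, the set of points with coisotropic tangent space is definable, so its relative boundary has dimension less than $d$. Its relative interior and that of its complement satisfy properties 1 and 2. The remaining sets are treated by induction on the dimension.
\end{proof}

A smooth Hamiltonian flow preserves the coisotropic submanifolds of an energy level; see \cite{HLS} for a version in $C^0$ symplectic geometry. We need this for \emph{all} the integral curves of the continuous field $X_H$.

\begin{lem}\label{invariant}
Let $S$ be one of the manifolds of Lemma \ref{strata}, with coisotropic tangent spaces, and let $z_0\in S$. There are a neighborhood $W_0$ of $z_0$, a number $\epsilon>0$ and a bounded Lipschitz vector field $Y$ on $\R^{2k}$ with the following property. Every integral curve of $X_H$ that starts in $S\cap W_0$ is, up to time $\epsilon$, an integral curve of $Y$ contained in $S$.
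\end{lem}

\begin{proof}
Choose a small product of balls $W$ around $z_0$, on which \eqref{verdier} holds and in which $S$ is the graph $b=\varphi(a)$ of a $C^2$ map, for some splitting $z=(a,b)$ of the coordinates. Put $f(z)=b-\varphi(a)$ and $\bar z=(a,\varphi(a))\in S\cap W$, so that $|z-\bar z|=|f(z)|$.

The Hamiltonian vector fields $X_{f_i}$ of the components of $f$ are bounded and Lipschitz on $W$. At $\bar z$ they are symplectically orthogonal to $T_{\bar z}S$, and therefore belong to $T_{\bar z}S$. By the antisymmetry of the Poisson bracket and \eqref{verdier}, for $z\in W$,
$$|(df_i)_z(X_H(z))|=|dH_z(X_{f_i}(z))|
\leq|dH_z(X_{f_i}(\bar z))|+C|z-\bar z|\leq C'|f(z)|.$$
By Gronwall's lemma, an integral curve of $X_H$ that starts on $S$ stays on $S$ as long as it stays in $W$. Since $X_H$ is bounded on $W$, we can choose $W_0$ and $\epsilon$ so that curves starting in $W_0$ stay in $W$ up to time $\epsilon$. Finally, $X_H|_{S\cap W}$ is Lipschitz by property 1, and we let $Y$ be a bounded Lipschitz extension of it.
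\end{proof}

\begin{proof}[Proof of Proposition \ref{flow}]
We have $\zeta(\cD)\subset\Sigma$. Cover $\Sigma$ by countably many small open coordinate balls $U_0$, such that one of the conditions (a), (b), (c) holds near the closure of a larger concentric ball $U$. It suffices to treat $D=\{x\in\cD:\zeta(x)\in U_0\}$.

In cases (a) and (c), let $Y$ be a bounded Lipschitz extension of $X_H|_U$. Let $K\subset U$ be a closed ball whose interior contains $\overline{U_0}$. Choose $\epsilon$ so small that, for $|t|\leq\epsilon$, integral curves starting in $U_0$ stay in the interior of $K$ and those starting in $K$ stay in $U$. The assertion on lifts follows from Lemma \ref{initial}. In case (c) we have $(\beta)$. In case (a), subdividing $D$ by Lemma \ref{lusin} gives $(\alpha)$.

In case (b), the Legendre map and its inverse are locally definable, so $H$ is definable on $U$ if $U$ is small enough. By Lemma \ref{lusin}, we may replace $D$ by a compact set on which $du=dw$, with $w\in C^2$. Then $(\alpha)$ holds. For each manifold $S$ of Lemma \ref{strata}, put $D_S=\{x\in D:\zeta(x)\in S\}$.

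Suppose that $D_S$ is not negligible, and let $x\in D_S$ be a density point. Let $f$ be a submersion with $S=\{f=0\}$ near $\zeta(x)$. The $C^1$ map $y\mapsto f(y,dw_y)$ vanishes on a set of density one at $x$, so its differential at $x$ is zero. This means that $T_{\zeta(x)}S$ contains the graph of the symmetric matrix $d^2w_x$, which is a Lagrangian subspace. Hence $S$ is coisotropic at one point, and so at all points. We cover $S$ by countably many neighborhoods $W_0$ given by Lemma \ref{invariant}, subdivide $D_S$ accordingly, and apply Lemma \ref{initial}.
\end{proof}

\section{Transport beams}\label{secbeams}

We adapt the beams of \cite{BB}, keeping only an initial piece of each ray. Their Lipschitz parametrization is replaced by condition (B4) below, a local form of the non-degeneracy condition of Bianchini and Cavalletti \cite{BC}.

\begin{defn}
A \emph{transport beam} with \emph{base} $E$ consists of a compact set $E\subset M$, a number $\epsilon>0$, a continuous map $(t,x)\mapsto\Phi_t(x)$ from $[0,\epsilon]\times E$ into a chart, and an affine function $\tau$ of this chart, such that:
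\begin{enumerate}
\item[(B1)] For $x\in E$, the curve $t\mapsto\Phi_t(x)$ is calibrated and starts at $x$. Every calibrated curve $[0,T]\to M$ that starts at $x$, with $T\leq\epsilon$, is a restriction of it.
\item[(B2)] If $\Phi_t(x)=\Phi_{t'}(x')$ and $0<t'\leq t<\epsilon$, then $x'=\Phi_{t-t'}(x)$.
\item[(B3)] For $x\in E$, the function $t\mapsto\tau(\Phi_t(x))$ is strictly increasing, negative at $0$ and positive at $\epsilon$.
\item[(B4)] If $A\subset E$ is compact, $|A|>0$ and $0<\delta\leq\epsilon$, then $\int_0^\delta|\Phi_t(A)|\,dt>0$.
\end{enumerate}
\end{defn}

\begin{prop}\label{beams}
Up to a negligible set, $\cD$ is a countable union of bases of transport beams.
\end{prop}

Under $(\beta)$ we have no Lipschitz control on $du$. We use instead the following inequality. Its proof is a Noetherian argument of the kind familiar from the theory of Bautin ideals \cite{FY}.

\begin{lem}\label{noether}
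Let $\Lambda\subset\R^N$ be compact, and let $f$ be real-analytic near $[0,\delta]\times\Lambda$. There is a constant $C$ such that
$$|f(0,\lambda)|\leq C\int_0^\delta|f(t,\lambda)|\,dt\quad\text{for all }\lambda\in\Lambda.$$
\end{lem}

\begin{proof}
It is enough to work near a point $\lambda_0\in\Lambda$. Let $\mathcal O$ be the Noetherian local ring of analytic germs at $\lambda_0$, and $\mathfrak m$ its maximal ideal. Let $I$ be the ideal generated by the moments $m_j(\lambda)=\int_0^\delta t^jf(t,\lambda)\,dt$, $j\geq0$. The germs
$$\lambda\mapsto\frac{n+1}{\delta}\int_0^\delta(1-t/\delta)^nf(t,\lambda)\,dt$$
belong to $I$. As $n\to\infty$, each of their Taylor coefficients converges to the corresponding coefficient of $f(0,\cdot)$. For every $r$, the image of $I$ in the finite-dimensional space $\mathcal O/\mathfrak m^r$ is a linear subspace, hence closed. So $f(0,\cdot)\in\bigcap_r(I+\mathfrak m^r)$, and this intersection equals $I$ by Krull's theorem. Thus, near $\lambda_0$, the function $f(0,\cdot)$ is a finite combination of moments with bounded coefficients. The inequality follows.
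\end{proof}

\begin{proof}[Proof of Proposition \ref{beams}]
Let $D$ be as in Proposition \ref{flow}. After a further countable subdivision, the removal of a negligible set and a decrease of $\epsilon$, we may assume by Lusin's theorem that $D$ is compact, that $\zeta$ is continuous on $D$, and that a calibrated curve of duration $\epsilon$ starts at each point of $D$. Put
$$\Phi_t(x)=\pi(\phi_t(\zeta(x))).$$
Then (B1) holds on $D$.

In the situation of (B2), follow the curve of $x$ on $[0,t]$ and then that of $x'$ on $[t',\epsilon]$. The result is calibrated, hence $C^1$. So the two velocities agree at the junction, and therefore $\phi_t(\zeta(x))=\phi_{t'}(\zeta(x'))$. Applying $\pi\circ\phi_{-t'}$ gives (B2).

Let $x_0\in D$. The velocity $\partial_t\Phi$ is continuous in $(t,x)$, and it is non-zero at $(0,x_0)$ by Lemma \ref{initial}. So there are a linear form $\ell$, a number $\epsilon'\in(0,\epsilon]$ and a compact neighborhood $E$ of $x_0$ in $D$ such that $\ell(\partial_t\Phi)>0$ on $[0,\epsilon']\times E$. After shrinking $E$, the function $\tau=\ell-\ell(\Phi_{\epsilon'/2}(x_0))$ satisfies (B3) with $\epsilon'$ in place of $\epsilon$. Finitely many such sets $E$ cover $D$.

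It remains to prove (B4) for a compact set $A\subset D$ and $0<\delta\leq\epsilon$. Suppose first that $(\alpha)$ holds. The Lipschitz constant of $\phi_t-\mathrm{id}$ tends to zero with $t$. So for small $t$ we have $|\Phi_t(x)-\Phi_t(x')|\geq\frac12|x-x'|$ on $D$, and $|\Phi_t(A)|\geq2^{-k}|A|$.

Suppose now that $(\beta)$ holds. We prove a volume estimate for approximate rays and pass to the limit, in the spirit of \cite{Ca}. Analyticity is used for a related purpose in \cite{BR}. Let $B=\pi(K)$. Choose smooth functions $\psi_n$ that converge to $u$ uniformly on $B$ and whose differentials are uniformly bounded on $B$. Call a curve $\gamma:[0,\delta]\to B$ \emph{$n$-optimal} if $\gamma(0)\in A$ and $\gamma$ minimizes
$$\cA(\gamma)-\psi_n(\gamma(\delta))$$
among the curves $[0,\delta]\to B$ with the same initial point. By Tonelli's theorem, such a curve starts at each point of $A$.

\smallskip\noindent
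\emph{Step 1. For large $n$, all $n$-optimal curves are $C^1$ and lie in the interior of $B$. The uniform distance between the lift of such a curve $\gamma$ and $t\mapsto\phi_t(\zeta(\gamma(0)))$ tends to zero as $n\to\infty$, uniformly in $\gamma$.}

It suffices to check this along a subsequence of any given sequence of $n$-optimal curves $\gamma_n$ with $n\to\infty$. Comparison with $t\mapsto\Phi_t(\gamma_n(0))$ gives
$$\cA(\gamma_n)\leq u(\gamma_n(\delta))-u(\gamma_n(0))+2\max_B|\psi_n-u|.$$
So a subsequence converges uniformly to a calibrated curve starting at some $x\in A$. By (B1) this curve is $t\mapsto\Phi_t(x)$, which lies in the interior of $B$. Hence $\gamma_n$ eventually lies in the interior of $B$. It is then $C^1$, its lift $(\gamma_n,p_n)$ is an integral curve of $X_H$, and variation of the free endpoint gives
\begin{equation}\label{transv}
p_n(\delta)=d\psi_n(\gamma_n(\delta)).
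\end{equation}
The constants $H(\gamma_n,p_n)$ are therefore bounded. By superlinearity the lifts are bounded, and hence equi-Lipschitz. Every uniform limit $(\gamma,p)$ of these lifts satisfies $\dot\gamma=\partial_pH(\gamma,p)$, so it is the lift of $t\mapsto\Phi_t(x)$. This completes Step 1.

\smallskip
Fix $n$ so large that these lifts lie in the interior of $K$. Let $\Gamma$ be the set of final points of $n$-optimal curves. By \eqref{transv}, the $n$-optimal curve ending at $y\in\Gamma$ is
$$t\mapsto\Psi_t(y):=\pi\big(\phi_{t-\delta}(y,d\psi_n(y))\big).$$
The maps $\Psi_t$ are smooth near $\Gamma$, and $\Psi_0(\Gamma)=A$.

\smallskip\noindent
\emph{Step 2. The set $\Gamma$ is compact, and $\Psi_t$ is injective on $\Gamma$ for $0<t<\delta$.}

If points $y_j\in\Gamma$ converge, the corresponding curves converge in $C^1$, and their initial points $x_j$ converge to some $x\in A$. An $n$-optimal curve starting at $x$, translated by $x_j-x$, is a competitor for the $j$-th curve when $j$ is large. Passing to the limit, we see that the limit curve is $n$-optimal. So $\Gamma$ is compact.

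Suppose that two $n$-optimal curves meet at a time $t\in(0,\delta)$. Exchanging their parts after time $t$ preserves the sum of their costs. The new curves are thus $n$-optimal, hence $C^1$. So the two lifts agree at time $t$. Being integral curves of $Y$, they coincide.

\smallskip\noindent
\emph{Step 3. The volume estimate.}

Apply Lemma \ref{noether} to
$$f(t,z,Q)=\det\big(d(\pi\circ\phi_{t-\delta})_z\,Q\big),$$
where $z\in K$ and $Q$ ranges over the compact set of $2k\times k$ matrices with orthonormal columns. The resulting constant $C$ does not depend on $n$. At $y\in\Gamma$, the differential of $y\mapsto z=(y,d\psi_n(y))$ can be written $QR$, with $Q$ as above and $R$ a square matrix. Then $\det d\Psi_t(y)=f(t,z,Q)\det R$. By the area formula and Step 2,
$$|A|\leq\int_\Gamma|\det d\Psi_0|\,dy
\leq C\int_0^\delta\!\!\int_\Gamma|\det d\Psi_t|\,dy\,dt
=C\int_0^\delta|\Psi_t(\Gamma)|\,dt .$$
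Given $r>0$, Step 1 shows that for large $n$, and all $t$, the set $\Psi_t(\Gamma)$ lies in the $r$-neighborhood of the compact set $\Phi_t(A)$. We let $n\to\infty$ and then $r\to0$. Dominated convergence gives $|A|\leq C\int_0^\delta|\Phi_t(A)|\,dt$, which proves (B4).
\end{proof}

\section{The transport map}\label{secmap}

We now show that the base $E$ of a transport beam is solvable. The construction is the monotone rearrangement along rays used in \cite{Am,CFM,BC}, with one change. All the destinations beyond the hypersurface $\tau=0$ are encoded as points of an interval, which is attached to the end of the ray.

For $x\in E$, let $s(x)\in(0,\epsilon)$ be the time at which $\tau(\Phi_t(x))$ vanishes. It is continuous in $x$ by (B3). Put
$$e(x)=\Phi_{s(x)}(x),\qquad R_x=\{\Phi_t(x):0\leq t\leq s(x)\}.$$
If $x'\in E\cap R_x$, then (B1) shows that $R_{x'}$ is a final part of $R_x$, and $e(x')=e(x)$. Conversely, if $e(x)=e(x')$, then by (B2) one of the arcs $R_x$, $R_{x'}$ contains the other.

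\begin{lem}\label{dicho}
If $x\in E$ and $x\preceq y$, then $y\in R_x$ or $e(x)\preceq y$.
\end{lem}

\begin{proof}
Let $t$ be the largest time in $[0,s(x)]$ such that $\Phi_t(x)\preceq y$. Suppose that $t<s(x)$ and $\Phi_t(x)\neq y$. Lemma \ref{continue} prolongs the curve of $x$ beyond time $t$ by a calibrated curve all of whose points are $\preceq y$. By (B1), the prolongation initially follows the curve of $x$. This contradicts the choice of $t$.
\end{proof}

\begin{lem}\label{fubini}
A Borel set $N\subset E$ that meets each fiber of $e$ in an at most countable set is negligible.
\end{lem}

\begin{proof}
Otherwise $N$ contains a compact set $A$ with $|A|>0$. Let $\delta=\min_Es>0$. By (B4), the compact set $\{(t,\Phi_t(x)):0\leq t\leq\delta,\ x\in A\}$ has positive measure. By Fubini's theorem, some point $y$ can be written $y=\Phi_t(x_t)$, with $x_t\in A$, for uncountably many $t\in(0,\delta)$. The points $x_t$ are distinct by (B3). For $t'<t$, (B2) gives $x_{t'}\in R_{x_t}$. So all these points lie in one fiber of $e$, a contradiction.
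\end{proof}

\begin{prop}\label{base}
The base of a transport beam is solvable.
\end{prop}

\begin{proof}
Arcs $R_x$ with the same final point are nested, and $\tau$ is injective on each arc. So the compact set
$$\{(e(x),\tau(y),y):\ x\in E,\ y\in R_x\}$$
is the graph of a continuous map $\chi:\Omega\to M$, where $\Omega\subset M\times(-\infty,0]$ is compact. Choose a Borel isomorphism $g:M\to(0,1]$. Extend $\chi$ by $\chi(\omega,r)=g^{-1}(r)$ for $0<r\leq1$, and by a constant elsewhere. Consider the Borel set
$$\Omega'=\Omega\cup\{(\omega,g(y)):\omega\preceq y\}.$$
For $x\in E$ we have
\begin{equation}\label{admissible}
(e(x),r)\in\Omega'\ \text{ and }\ r\geq\tau(x)\quad\Longrightarrow\quad x\preceq\chi(e(x),r).
\end{equation}
Indeed, if $r\leq0$, then $R_x$ contains a point at which $\tau=r$, and this point is $\chi(e(x),r)$. If $r>0$, then $x\preceq e(x)\preceq\chi(e(x),r)$.

For $x\in E$ and $x\preceq y$, put $\sigma(x,y)=g(y)$ if $e(x)\preceq y$, and $\sigma(x,y)=\tau(y)$ otherwise. In the second case $y\in R_x$ by Lemma \ref{dicho}. In both cases,
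\begin{equation}\label{code}
(e(x),\sigma(x,y))\in\Omega',\qquad \chi(e(x),\sigma(x,y))=y,\qquad\sigma(x,y)\geq\tau(x).
\end{equation}

Let $\nu$ be as in the definition of solvability. Disintegrate it with respect to $(x,y)\mapsto e(x)$ into a Borel family of probability measures $\nu_\omega$. Let $a_\omega$ and $b_\omega$ be the laws of $\tau(x)$ and $\sigma(x,y)$ under $\nu_\omega$. Since $x=\chi(e(x),\tau(x))$, the Borel set
$$N=\{x\in E:\ a_{e(x)}(\{\tau(x)\})>0\}$$
meets each fiber of $e$ in an at most countable set. Lemma \ref{fubini} gives $\nu_0(N)=0$. Hence $a_\omega$ has no atoms for $e_\sharp\nu_0$-almost every $\omega$.

For such $\omega$, the monotone rearrangement
$$m_\omega(r)=\inf\{r':\ b_\omega((-\infty,r'])\geq a_\omega((-\infty,r])\}$$
sends $a_\omega$ to $b_\omega$. It is jointly Borel in $(\omega,r)$. By the last relation in \eqref{code}, the distribution function of $b_\omega$ is at most that of $a_\omega$. So $m_\omega(r)\geq r$ for $a_\omega$-almost every $r$. Define
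$$r(x)=m_{e(x)}(\tau(x)),\qquad F(x)=\chi(e(x),r(x)).$$
The law of $(e(x),r(x))$ under $\nu_0$ equals the law of $(e(x),\sigma(x,y))$ under $\nu$. By \eqref{code}, it follows that $F_\sharp\nu_0=\nu_1$ and that $(e(x),r(x))\in\Omega'$ almost everywhere. Since also $r(x)\geq\tau(x)$ almost everywhere, \eqref{admissible} gives $x\preceq F(x)$ for $\nu_0$-almost every $x$.
\end{proof}

Propositions \ref{beams} and \ref{base} show that $\cD$ is solvable. The set $M\setminus\partial Z$ is covered by $\cD$, the two sets of Lemma \ref{easy}, and the negligible set where $u$ is not differentiable. This proves Proposition \ref{solv}, and with it Theorems \ref{main} and \ref{finsler}.

\section{A critical potential without optimal map}\label{secex}

We prove Theorem \ref{example}. The obstruction is the one behind the gap in Sudakov's argument (see \cite{Am,AKP}): disjoint arcs whose endpoints fill a set of positive measure. We arrange for such arcs to be the only routes of zero cost.

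\medskip\noindent
\textbf{The arcs.}
Consider two families $Q_w$ and $Q'_w$ of closed cubes in $\R^k$ with sides parallel to the axes, indexed by the finite words on $2^k$ letters. Both start from $Q_\emptyset=Q'_\emptyset=[-\frac14,\frac14]^k$. In each family, the $2^k$ children of a cube are disjoint, lie in its interior, and have less than half its side.

We take the $Q_w$ centered on $\R^{k-1}\times\{0\}$, so that they define a Cantor set $\cC\times\{0\}$. Let $\kappa$ be the probability measure on $\cC$ that gives equal mass to the cubes of each generation. The children of $Q'_w$ are its $2^k$ dyadic subcubes, shrunk about their centers by a factor that depends only on the generation. We choose these factors with positive product, so that the resulting Cantor set $\cC'$ has positive measure.

Let $A_w:Q_w\to Q'_w$ be the bijection composed of a positive dilation and a translation. Since $k\geq2$, there is a diffeomorphism $Q_w\to Q'_w$ equal to $A_w$ near $\partial Q_w$ and to $A_{wi}$ near each child $Q_{wi}$. To get it, apply $A_w$, shrink the images of the children, translate them without collision to the centers of the $Q'_{wi}$, expand them, and use the isotopy extension theorem.

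Use this diffeomorphism on $Q_w\setminus\bigcup_iQ_{wi}$ for every $w$, and extend by continuity. We obtain a homeomorphism $h_0$ of $Q_\emptyset$ which is the identity near the boundary and maps each $Q_w$ onto $Q'_w$. It is a diffeomorphism off $\cC\times\{0\}$, and it sends $\kappa\otimes\delta_0$ to the normalized Lebesgue measure of $\cC'$.

Let $e_k$ be the last basis vector. Define $h:\R^k\to\R^k$ by $h(x+je_k)=h_0(x)+je_k$ for $x\in Q_\emptyset$ and $j=0,1,2$, and by the identity elsewhere. Identify $\R^k$ with an open subset of $M$, and put
$$Z=h(\cC\times\{0,1,2\}),\qquad N=h(\cC\times[0,2]),$$
$$\mu_0=h_\sharp(\kappa\otimes\delta_0),\qquad
\mu_1=h_\sharp\big(\kappa\otimes\tfrac12(\delta_1+\delta_2)\big).$$
These measures have bounded densities and disjoint supports.

\medskip\noindent
\textbf{The Lagrangian.}
The vector field $h_*e_k$ is smooth on $\R^k\setminus Z$. There is a smooth function $\rho>0$ on this set such that $X=\rho\,h_*e_k$, extended by zero, is smooth on $M$. It suffices to sum a locally finite, compactly supported partition of unity with rapidly decreasing positive weights. Choose a Riemannian metric on $M$ and a smooth function $V\geq0$ whose zero set is $N$. Then
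$$L(x,v)=\tfrac12|v-X(x)|^2+V(x)$$
is a non-negative $C^\infty$ Tonelli Lagrangian, and its set of rest points is $Z$.

\begin{lem}\label{zero}
For $x\neq y$, we have $c(x,y)=0$ if and only if $x=h(a,s)$ and $y=h(a,s')$ with $a\in\cC$ and $0\leq s<s'\leq2$.
\end{lem}

\begin{proof}
A compact subarc of $h(\{a\}\times[0,2])$ that avoids $Z$ is a piece of orbit of $X$, and has zero action. The ``if'' part follows by the continuity of $c$ and the triangle inequality.

Conversely, let $\gamma_n$ be curves from $x$ to $y$ whose actions tend to zero. Outside any open neighborhood of $N$, we have $L\geq\eta|v|$ for some $\eta>0$. So the length of the part of $\gamma_n$ outside this neighborhood tends to zero. As the diameters of the $\gamma_n$ are bounded below, the curves eventually lie in any given neighborhood of $N$. Two distinct components of the compact set $N$ are separated by a partition of $N$ into two compact sets. Hence $x$ and $y$ belong to the same component, that is, $x=h(a,s)$ and $y=h(a,s')$.

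Suppose that $s'<s$. Let $\beta:\R\to\R$ be smooth, non-decreasing and non-constant, with $\beta'$ compactly supported in $(s',s)\setminus\{1\}$. Define $f$ on $\R^k$ by $f(h(b,t))=\beta(t)$. This function is locally constant near $Z$, so it is smooth. On a compact neighborhood of $N$, the factor $\beta'(t)$ is supported away from $Z$, and we have $df(X)=\rho\beta'(t)$ and $|df|\leq C\beta'(t)$. Hence $\lambda|df|^2\leq2\,df(X)$ on this neighborhood, for some $\lambda>0$. There,
$$-\lambda\,df(v)\leq-\lambda\,df(X)+\tfrac12\lambda^2|df|^2+\tfrac12|v-X|^2\leq L.$$
So $\cA(\gamma_n)\geq\lambda(\beta(s)-\beta(s'))>0$ for large $n$, a contradiction.
\end{proof}

Since $c\geq0$, the lemma gives \eqref{sep}. It also shows that the plan which sends half of the mass at $h(a,0)$ to each of $h(a,1)$ and $h(a,2)$ has zero cost. For a continuous cost and a source without atoms, the infimum over maps equals the minimum over plans \cite{Pr}. An optimal map would therefore have zero cost. By Lemma \ref{zero}, it would send $h(a,0)$ to $h(a,j(a))$ for $\kappa$-almost every $a$, with a Borel function $j:\cC\to\{1,2\}$. The definition of $\mu_1$ would then force the restriction of $\kappa$ to $\{j=1\}$ to equal $\kappa/2$, which is impossible. This proves Theorem \ref{example}.

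\end{document}
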